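# Tight Bounds on the Distance to Stability in Single-Peaked Resource Selection Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In the single-peaked Resource Selection Game, $n$ agents of two colors choose among $k$ resources with restricted access. Each agent would like its own color to make up a fraction $\Lambda\in(0,1)$ of the users of its resource. Equilibria need not exist, whether agents account for their own effect on a resource (impact-aware) or not (impact-blind). However, the known counterexamples become stable once at most three agents are removed.

We study how many agents must be deleted, in the worst case, so that the remaining game has an exact equilibrium. For every fixed peak and every fixed $k\ge2$, we determine the order of growth. In the impact-blind setting it is $\Theta(\sqrt n)$ if $\Lambda$ is rational and $\Theta(n)$ if $\Lambda$ is irrational. In the impact-aware setting it is always $\Theta(n)$.

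Our main result gives the exact constant in the impact-aware setting for every fixed $\Lambda\le\frac12$. If $k\to\infty$ and $k=o(n)$, the worst-case fraction of agents that must be deleted tends to $\Lambda/(1+\Lambda)$. For $\Lambda=\frac12$, deleting a third of the agents suffices on every graph, and no smaller constant does.

# 1 Introduction

Agents who share a resource often care about who else uses it. Families selecting a school, for example, may want their own group to be represented without wanting it to dominate, and each family can reach only some of the schools. The Resource Selection Game with single-peaked utilities, introduced by Zeiler [Zei25], models this situation. Zeiler showed that it can fail to have an equilibrium unless the peak is so extreme, relative to the degrees of the resources, that preferences are essentially monotone, or the graph is very restricted.

Such a result does not say how much of the population is involved in the instability. If two families keep changing schools while thousands are content, an equilibrium remains a good description of the district. One may therefore hope to extend the existence results to all peaks by making a few exceptions: perhaps every large instance has an exact equilibrium after a negligible share of its agents is set aside.

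We determine how far such an extension can go. With a fixed number of resources, it is possible exactly when agents are impact-blind and the peak is rational. For impact-aware agents who want a perfectly balanced resource, we construct instances that have no equilibrium until almost a third of the population has been removed.

## 1.1 Related Work

Gadea Harder et al. [Gad+23] introduced resource selection with two types of homophilic agents, together with the distinction between impact-blind and impact-aware moves. Single-peaked utilities over type fractions had been studied in Hedonic Diversity Games [BEI19] and in Schelling Games [Bil+22; Fri+23].

The closest work is that of Zeiler [Zei25], whose model we use. For maximum resource degree $\Delta\ge4$, it gives instances without an impact-blind equilibrium whenever $\Lambda<\frac{\Delta(\Delta-2)}{\Delta^2-\Delta-1}$, and instances without an impact-aware equilibrium whenever $\Lambda>\frac{\Delta-1}{\Delta^2-\Delta-1}$. In the remaining impact-blind range, it proves convergence for piecewise linear utilities. The remaining impact-aware range was left open. It is now covered by the entropy potential of Alimi et al. [Ali+26], which shows convergence when all agents minimize, or all agents maximize, the fraction of their own type.

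The thresholds for exact existence are thus known, but they say little about our question. Each counterexample in [Zei25] has at most three agents with a choice, so disjoint copies on $k$ resources are stabilized by $O(k)$ deletions. The mechanism behind the impact-aware two-resource example is that one agent flees and another follows, as also in [BEI19]. Our impact-aware constructions make this mechanism survive the deletion of a constant fraction of the agents.

Restoring stability by modifying an instance is an established approach in matching theory, for example by discarding agents [Tan90] or adjusting capacities [NV18]. The effect of indivisible agents on two-type location choice was studied by Anderson, Ellison and Fudenberg [AEF10]. To our knowledge, no deletion bounds were known for the present game.

We borrow three techniques. Lemma 3.1 is the usual fixed-point argument for nonatomic games [Sch73]. Lemma 3.7 uses the classical decomposition of a bipartite graph by density; see [Fuj80]. Lemma 3.9 uses random sets at geometrically spaced scales, an idea from lower bounds for radio broadcast [ABLP91] and unique coverage [DFHS08]. We prove all three in the form we need.

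## 1.2 Model

An instance is a bipartite *accessibility graph* $G=(Q\cup A,E)$ with $k=|Q|$ resources and $n=|A|$ agents. Every agent $a$ is red or blue and has a nonempty set $Q(a)$ of adjacent resources. We call $a$ *pinned* to $q$ if $Q(a)=\{q\}$, and *free* if $Q(a)=Q$.

A *strategy profile* assigns each agent $a$ to a resource in $Q(a)$. In a given profile, $r_q$ and $b_q$ denote the numbers of red and blue agents at $q$, and $n_q=r_q+b_q$.

**Definition 1.1 (Utility).** Fix a peak $\Lambda\in(0,1)$. Let $p\colon[0,1]\to\mathbb R$ be strictly increasing on $[0,\Lambda]$, with $p(0)=0$ and
$$p(x)=p\Big(\frac{\Lambda(1-x)}{1-\Lambda}\Big)\qquad\text{for }x>\Lambda .$$
A red agent at $q$ has utility $p(r_q/n_q)$, and a blue agent at $q$ has utility $p(b_q/n_q)$.

Consider a move of a red agent from $q$ to another accessible resource $q'$.

- It is *impact-aware improving* if $p\big(\frac{r_{q'}+1}{n_{q'}+1}\big)>p\big(\frac{r_q}{n_q}\big)$.
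- It is *impact-blind improving* if $n_{q'}>0$ and $p\big(\frac{r_{q'}}{n_{q'}}\big)>p\big(\frac{r_q}{n_q}\big)$.

The definitions for blue agents are symmetric. A profile without improving moves of the respective kind is an *impact-aware equilibrium* (IAE) or an *impact-blind equilibrium* (IBE).

**Definition 1.2 (Deletion Distance).** Let $\delta_{\mathrm{IA}}(G)$ be the least number of agents whose deletion from $G$ leaves an instance with an IAE. Let $D_{\mathrm{IA}}(n,k)$ be the maximum of $\delta_{\mathrm{IA}}(G)$ over all instances with at most $n$ agents and at most $k$ resources. Define $\delta_{\mathrm{IB}}$ and $D_{\mathrm{IB}}$ in the same way for IBE.

Deleted agents do not count toward any fraction. Deleting the rarer color makes every profile stable, so both distances are at most $n/2$. The peak is fixed in all asymptotic statements.

## 1.3 Our Contribution

| Worst-case deletions | Fixed $k\ge2$, rational $\Lambda$ | Fixed $k\ge2$, irrational $\Lambda$ | $\Lambda\le\frac12$, $k\to\infty$, $k=o(n)$ |
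|---|---|---|---|
| IB | $\Theta(\sqrt n)$ (Thms. 3.2, 3.3) | $\Theta(n)$ (Thm. 3.4) | at most $\big(\frac{\Lambda}{1+\Lambda}+o(1)\big)n$ (Thm. 3.8) |
| IA | $\Theta(n)$ (Thm. 3.5) | $\Theta(n)$ (Thm. 3.5) | $\big(\frac{\Lambda}{1+\Lambda}\pm o(1)\big)n$ (Thm. 3.15) |

*Table 1.1: Bounds on $D_{\mathrm{IB}}(n,k)$ and $D_{\mathrm{IA}}(n,k)$. The constants hidden by $\Theta$ may depend on $k$ and $\Lambda$.*

Table 1.1 lists our results, which hold for every function $p$ allowed by Definition 1.1. The lower bounds for fixed $k$ need only two resources.

In the impact-blind setting, the obstacle is arithmetic. Divisible agents always have an equilibrium, and deletions are needed only to reproduce its ties with integers. For an irrational peak, a tie between mixed resources on opposite sides of the peak cannot be reproduced at all.

In the impact-aware setting, a tie can itself cause an improving move. For $\Lambda\le\frac12$, our main result identifies the worst-case cost of this effect in large populations. The constant has a simple interpretation. If red agents form a fraction $z<\Lambda$ of a group, we can delete all of them, which costs a fraction $z$. Alternatively, we can delete blue agents until red reaches its peak, which costs a fraction $1-z/\Lambda$. The two costs agree at $z=\Lambda/(1+\Lambda)$. We show that these two operations essentially suffice when $k=o(n)$, and we construct instances on which no choice of deletions does asymptotically better.

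# 2 Preliminaries

We first observe that the particular choice of $p$ is irrelevant. Define
$$f(x)=\min\Big\{\frac x\Lambda,\ \frac{1-x}{1-\Lambda}\Big\}.$$

**Lemma 2.1.** For all $x,y\in[0,1]$, we have $p(x)<p(y)$ if and only if $f(x)<f(y)$.

*Proof.* Definition 1.1 gives $p(x)=p(\Lambda f(x))$, where $\Lambda f(x)\in[0,\Lambda]$. On this interval $p$ is strictly increasing. ∎

From now on we take $p=f$.

Our upper bounds first distribute agents fractionally. A *fractional assignment* $w$ gives each edge a weight $w(a,q)\ge0$, with $\sum_q w(a,q)\le1$ for every agent $a$. If equality holds, $a$ is *fully assigned*. We write $r_q(w)$ and $b_q(w)$ for the red and blue weight at $q$, and $n_q(w)$ for their sum.

**Lemma 2.2.** Let $w$ be a fractional assignment, and let $r'_q\le r_q(w)$ and $b'_q\le b_q(w)$ be nonnegative integers. Then a subset of the agents can be assigned along edges of positive weight so that each resource $q$ receives exactly $r'_q$ red and $b'_q$ blue agents.

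*Proof.* Create $r'_q$ red slots at each resource $q$. For every $T\subseteq Q$, at least $\sum_{q\in T}r_q(w)\ge\sum_{q\in T}r'_q$ red agents have positive weight on $T$. By Hall's theorem, all slots can be filled by distinct agents. The same argument applies to blue agents. ∎

Our impact-aware lower bounds use resources at which both colors would like the minority to be larger. Let $\mu=\min\{\Lambda,1-\Lambda\}$.

**Definition 2.3 (Crowded Resources).** A resource $q$ is *blue-crowded* if $\frac{r_q+1}{n_q+1}\le\mu$, and *red-crowded* if $\frac{b_q+1}{n_q+1}\le\mu$.

A blue-crowded resource satisfies $b_q>r_q$. At a red fraction $x\le\mu$, red agents have utility $x/\Lambda$ and blue agents have utility $x/(1-\Lambda)$. Thus, in a move between blue-crowded resources, an agent of either color seeks a larger ratio of red to blue agents.

**Lemma 2.4.** Let $q\ne q'$ be blue-crowded in an IAE. If a red agent at $q$ has access to $q'$ and a blue agent at $q'$ has access to $q$, then $r_q<b_q\le r_{q'}$.

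*Proof.* Since neither agent can improve,
$$\frac{r_{q'}+1}{b_{q'}}\le\frac{r_q}{b_q}\qquad\text{and}\qquad\frac{r_q}{b_q+1}\le\frac{r_{q'}}{b_{q'}}.$$
Hence $b_q(r_{q'}+1)\le r_qb_{q'}\le r_{q'}(b_q+1)$, which gives $b_q\le r_{q'}$. ∎

# 3 Main Results

We treat the impact-blind setting first, where we determine the order of the deletion distance for a fixed number of resources. We then turn to the impact-aware setting and our main result.

## 3.1 Impact-Blind Equilibria

We begin with divisible agents.

**Lemma 3.1.** Every instance has a fractional assignment $w$ that fully assigns all agents, and a vector $x\in[0,1]^Q$, with the following properties.

1. For every resource $q$, we have $r_q(w)=x_qn_q(w)$.
2. If $w(a,q)>0$, then among the resources in $Q(a)$, the resource $q$ maximizes $f(x_q)$ if $a$ is red and $f(1-x_q)$ if $a$ is blue.

*Proof.* Let $W$ be the polytope of fractional assignments that fully assign all agents. Map $(w,x)\in W\times[0,1]^Q$ to the set of pairs $(w',x')\in W\times[0,1]^Q$ such that $(w,x')$ satisfies property 1 and $(w',x)$ satisfies property 2. These sets are nonempty and convex. Since $f$ is continuous, the correspondence has a closed graph. Kakutani's theorem yields a fixed point, which has both properties. ∎

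For a rational peak, we can round this solution while preserving every weak preference between resources, and hence every tie.

**Theorem 3.2.** For every rational $\Lambda$ and every fixed $k$, we have $D_{\mathrm{IB}}(n,k)=O(\sqrt n)$.

*Proof.* By adding isolated resources, we may assume $|Q|=k$. Take $w$ and $x$ from Lemma 3.1. Let $\mathcal L$ consist of the four affine functions
$$\frac z\Lambda,\qquad\frac{1-z}{1-\Lambda},\qquad\frac{1-z}\Lambda,\qquad\frac z{1-\Lambda}.$$
The minimum of the first two is $f(z)$, and the minimum of the last two is $f(1-z)$. Let $P$ be the polytope of all $y\in[0,1]^Q$ that satisfy
$$\ell(y_q)\le\ell'(y_{q'})\quad\text{whenever}\quad\ell(x_q)\le\ell'(x_{q'}),$$
for all $\ell,\ell'\in\mathcal L$ and $q,q'\in Q$. Then $x\in P$, and property 2 of Lemma 3.1 remains true when $x$ is replaced by any $y\in P$.

Given $k$ and $\Lambda$, only finitely many polytopes can arise in this way. Since $\Lambda$ is rational, their vertices are rational. Let $K=K(k,\Lambda)$ be a common denominator of all coordinates of these vertices.

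By Carathéodory's theorem, $x=\sum_{i=0}^k\alpha_iv^i$ is a convex combination of vertices of $P$. Put
$$m=\lceil\sqrt n\rceil+k+1,\qquad m_i=\lfloor m\alpha_i\rfloor,\qquad M=\sum_im_i,\qquad y=\frac1M\sum_im_iv^i .$$
Then $0<m-k-1\le M\le m$ and $y\in P$. For every $q$, the number $MKy_q$ is an integer, and
$$My_q\le mx_q,\qquad M(1-y_q)\le m(1-x_q).$$

Set $n'_q=MK\lfloor n_q(w)/(mK)\rfloor$. The integers $r'_q=y_qn'_q$ and $b'_q=(1-y_q)n'_q$ are at most $r_q(w)$ and $b_q(w)$, respectively. Apply Lemma 2.2 and delete all unassigned agents.

Every nonempty resource $q$ now has red fraction $y_q$, and every agent uses an edge of positive weight. By property 2 for $y$, the profile is an IBE. The number of deleted agents is
$$n-\sum_qn'_q\le n-\frac Mm\,n+kMK\le\frac{(k+1)n}{m}+kKm=O(\sqrt n).\qquad∎$$

The square root cannot be improved. The next construction forces a tie, and then uses divisibility to make that tie expensive.

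**Theorem 3.3.** For every $\Lambda\in(0,1)$, we have $D_{\mathrm{IB}}(n,2)=\Omega(\sqrt n)$.

*Proof.* Let $h=\lceil2\Lambda/(1-\Lambda)\rceil$. For a positive integer $M$, put $B_1=M^2$ and $B_2=M^2+M$. Pin $B_i$ blue and $hB_i$ red agents to resource $i\in\{1,2\}$, and add $h(B_1+B_2)+M$ free red agents. The instance has at most $10hM^2$ agents, so it suffices to show that $\delta_{\mathrm{IB}}>M/(8h)$.

Suppose that an IBE exists after $d\le M/(8h)$ deletions. As $d\le B_i/2$, we have $b_i>0$ and $r_i/b_i\ge h/2\ge\Lambda/(1-\Lambda)$. Both red fractions are therefore at least $\Lambda$, and red agents prefer the smaller ratio $r_i/b_i$.

Let $e=r_1+r_2-2h(b_1+b_2)$. Without deletions this would equal $M$, so
$$0<M-d\le e\le M+2hd\le\tfrac54M .$$
If the two ratios differed, the larger one would exceed $2h$, because $e>0$. The pinned red agents alone give a ratio of at most $hB_i/(B_i-d)\le2h$. The resource with the larger ratio would thus contain a free agent, who would have an improving move.

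Hence both ratios equal $2h+e/(b_1+b_2)$, which implies
$$(r_2-r_1)-2h(b_2-b_1)=\frac{e\,(b_2-b_1)}{b_1+b_2}.$$
The left side is an integer. Since $0<b_2-b_1\le\frac98M$ and $b_1+b_2\ge2M^2$, the right side lies in $(0,\frac{45}{64}]$. This is a contradiction. ∎

The rationality assumption in Theorem 3.2 is also necessary.

**Theorem 3.4.** For every irrational $\Lambda$, we have $D_{\mathrm{IB}}(n,2)=\Omega(n)$.

*Proof.* Choose a positive integer $h$ with $\frac h{h+1}>\Lambda$. Then choose positive integers $R$ and $B$ such that
$$\Lambda f\Big(\frac{h+1}{h+2}\Big)<\frac R{R+B}<\frac{R+1}{R+B+1}<\Lambda f\Big(\frac h{h+1}\Big).$$
Pin $RN$ red and $BN$ blue agents to resource 1. Pin $hN$ red and $N$ blue agents to resource 2. Add $N$ free red agents. The red fractions $x_1,x_2$ have three properties.

1. In every profile, $0<x_1<\Lambda<x_2<1$.
2. If all free agents use resource 1, then $f(x_1)<f(x_2)$.
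3. If all free agents use resource 2, then $f(x_2)<f(x_1)$.

By monotonicity, the first property only needs to be checked in the two extreme profiles. All three are then strict inequalities between continuous functions of the five group sizes divided by $N$. So there is $\varepsilon\in(0,1)$, independent of $N$, such that they survive any $\varepsilon N$ or fewer deletions.

After such deletions some free agent remains, so by properties 2 and 3 an IBE must have free agents at both resources. This requires $f(x_1)=f(x_2)$. By property 1,
$$\frac{x_1}\Lambda=\frac{1-x_2}{1-\Lambda},\qquad\text{that is,}\qquad\Lambda=\frac{x_1}{1+x_1-x_2}.$$
The last expression is rational, a contradiction. ∎

## 3.2 Impact-Aware Equilibria

For impact-aware agents, two resources force a linear distance at every peak.

**Theorem 3.5.** For every $\Lambda\in(0,1)$, we have $D_{\mathrm{IA}}(n,2)=\Omega(n)$.

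*Proof.* Let $c=\lceil3/\mu\rceil\ge6$. Pin $N$ red and $cN$ blue agents to each of two resources. Add $N$ free red and $5cN$ free blue agents, for a total of $(7c+3)N$ agents. Suppose that an IAE exists after fewer than $N/2$ deletions.

Each resource has $r_q+1\le3N$ and $b_q\ge(c-1)N$, so both are blue-crowded. If all remaining free blue agents used $q$, then for the other resource $q'$ we would have
$$\frac{r_q}{b_q}\le\frac2{6c-1}<\frac1{2c+2}\le\frac{r_{q'}}{b_{q'}+1},$$
and one of them could improve. Thus both resources contain a free blue agent.

Some free red agent remains. Let $q$ be its resource and $q'$ the other one. Lemma 2.4 gives $(c-1)N\le b_q\le r_{q'}\le2N$, a contradiction. ∎

We now determine the constant for $\Lambda\le\frac12$, starting with the upper bounds. Call a red and a blue agent *neighbors* if they have a common accessible resource.

**Lemma 3.6.** For $\Lambda\le\frac12$, every instance satisfies $\delta_{\mathrm{IA}}(G)\le n/3$.

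*Proof.* Let $\nu$ be the size of a maximum matching in the bipartite graph of neighbors.

One option is to delete the $n-2\nu$ unmatched agents and place each matched pair at a common resource. Every nonempty resource is then balanced. Any move raises the fraction of the mover's color above $\frac12\ge\Lambda$, so the profile is an IAE.

Another option is to delete a vertex cover of size $\nu$, which exists by Kőnig's theorem. No neighbors remain, so all utilities are zero in every profile.

Finally, $\min\{\nu,n-2\nu\}\le n/3$. ∎

To improve on this for smaller peaks, we divide the population according to the local proportions of the colors.

**Lemma 3.7.** Every instance admits *levels* $z(a)\in[0,1]$ for its agents and a fractional assignment $w$ with the following properties.

1. If a red agent $a$ and a blue agent $a'$ are neighbors, then $z(a)\le z(a')$.
2. Among the agents of level $z$, exactly a fraction $z$ is red.
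3. All agents with a level in $(0,1)$ are fully assigned. Each resource of positive weight receives weight from only one level $z$, and $r_q(w)=z\,n_q(w)$.

*Proof.* While blue agents remain, choose a nonempty set $B'$ of them that minimizes $|R'|/|B'|$, where $R'$ is the set of remaining neighbors of $B'$. Give all agents in $B'\cup R'$ the level $|R'|/(|R'|+|B'|)$ and remove them. Red agents left at the end receive level 1. Property 2 is immediate.

The minimum ratio never decreases from one step to the next. Otherwise, the union of the two blue sets would have been a better choice in the earlier step. A red agent is removed no later than any of its blue neighbors, so property 1 follows.

Consider a step with $R'\ne\emptyset$. Replace each agent in $B'$ by $|R'|$ copies and each agent in $R'$ by $|B'|$ copies. By minimality, every $X\subseteq B'$ has at least $|X||R'|/|B'|$ neighbors in $R'$. Hall's theorem therefore gives a perfect matching between copies of neighbors. For each matched pair, choose a common resource and put on it weight $1/|B'|$ of the red agent and weight $1/|R'|$ of the blue agent.

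This fully assigns $B'\cup R'$, and the red share of each pair's weight equals its level. If a resource receives pairs of levels $z$ and $z'$, property 1 gives both $z\le z'$ and $z'\le z$. This proves property 3. ∎

**Theorem 3.8.** Let $\Lambda\le\frac12$. In every instance, one can delete at most
$$\frac\Lambda{1+\Lambda}\,n+2\sqrt{nk/\Lambda}+2k$$
agents so that the remaining instance has a profile that is both an IAE and an IBE.

*Proof.* Put $\lambda=\Lambda/(1+\Lambda)$, so that $(\Lambda-\lambda)/\Lambda=\lambda$. Let $m$ be the smallest even integer with $m\ge\sqrt{n/(k\Lambda)}$. Define
$$\varphi(z)=\frac{\lceil m\max\{z,\Lambda\}\rceil}m\quad\text{for }z\le\tfrac12,\qquad\varphi(z)=1-\varphi(1-z)\quad\text{for }z>\tfrac12 .$$
This function is nondecreasing, and its values are multiples of $1/m$ in $[\Lambda,1-\Lambda]$. Take the levels and the assignment $w$ from Lemma 3.7. Call a level *middle* if it lies in $[\lambda,1-\lambda]$ and *outer* otherwise.

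**Outer levels.** Delete the red agents of levels below $\lambda$ and the blue agents of levels above $1-\lambda$. By property 2, this removes at most a fraction $\lambda$ of the outer agents. By property 1, the remaining outer agents have no remaining neighbors. Place them at arbitrary accessible resources.

**Middle levels.** Suppose that $q$ receives weight from a middle level $z\le\frac12$. The case $z>\frac12$ is treated with the colors exchanged. Set
$$n'_q=m\Big\lfloor\frac{z\,n_q(w)}{m\,\varphi(z)}\Big\rfloor,\qquad r'_q=\varphi(z)\,n'_q,\qquad b'_q=(1-\varphi(z))\,n'_q .$$
These are integers. Since $\varphi(z)\ge z$, we have $r'_q\le r_q(w)$ and $b'_q\le b_q(w)$. Apply Lemma 2.2 to the middle agents and delete those left unassigned. Because
$$1-\frac z{\varphi(z)}\le\frac{\max\{z,\Lambda\}-z+1/m}{\Lambda}\le\lambda+\frac1{m\Lambda},$$
the loss $n_q(w)-n'_q$ is at most $\big(\lambda+\frac1{m\Lambda}\big)n_q(w)+m$.

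In total we delete at most $\lambda n+n/(m\Lambda)+km$ agents. By the choice of $m$, this is within the claimed bound.

**Stability.** Outer agents have no neighbors, so they cannot improve. A resource that contains middle agents contains both colors, and hence contains no outer agent.

Consider a red middle agent of level $z$. Its current red fraction is $\varphi(z)\ge\Lambda$. A resource without blue agents offers no improvement. Any accessible resource with a blue agent is occupied by a middle level $z'\ge z$, by property 1. Its red fraction is $\varphi(z')\ge\varphi(z)$, and joining only increases that fraction. As $f$ decreases on $[\Lambda,1]$, the move is not improving in either sense. The argument for blue agents is symmetric. ∎

It remains to show that the constant in Theorem 3.8 is optimal for impact-aware agents. We need access sets that rarely meet any given set of resources exactly once.

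**Lemma 3.9.** For every $\varepsilon>0$, there are a finite set $Q$ and a probability distribution $\pi$ on its nonempty subsets such that
$$\Pr_{S\sim\pi}\big[S\cap T=\{q\}\big]\le\frac\varepsilon{|T|}\qquad\text{for all }q\in T\subseteq Q .$$

*Proof.* Let $L=\lceil4/\varepsilon\rceil$ and $|Q|=2^L$. Choose $j\in\{1,\dots,L\}$ uniformly, and include each resource in $S$ independently with probability $2^{-j}$. For $|T|=m\ge1$, the convexity of $u\mapsto u^m$ gives
$$m\,2^{-j}(1-2^{-j})^{m-1}\le2\Big[(1-2^{-j-1})^m-(1-2^{-j})^m\Big].$$
The right side telescopes over $j$, so $\Pr[|S\cap T|=1]\le2/L$.

The probability that $S$ is empty is at most $(1-2^{-L})^{2^L}<\frac12$. Let $\pi$ be the distribution conditioned on $S\ne\emptyset$. Then $\Pr_\pi[|S\cap T|=1]\le4/L\le\varepsilon$. By symmetry, this probability is shared equally among the elements of $T$. ∎

**Definition 3.10 (The Instance $G_N$).** Fix $\Lambda\le\frac12$ and $\gamma\in(0,1)$. Put
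$$t=\frac{1-\Lambda}\Lambda\ge1,\qquad\varepsilon=\frac{\gamma^2}{16(t+3)} .$$
Take $Q$ and $\pi$ from Lemma 3.9, and let $k=|Q|$. The instance $G_N$ has the following agents:

- for each nonempty $S\subseteq Q$, a group of $\lfloor\pi(S)N\rfloor$ red agents and $\lceil t\pi(S)N\rceil$ blue agents, all with access set $S$;
- $N$ further blue agents with access to all resources, called *universal agents*.

The number of agents satisfies $n\le(t+2)N+2^k$, and $k$ does not depend on $N$. Below, "sufficiently large" refers to a bound that depends only on $\Lambda$ and $\gamma$. In particular, we may assume $n\le(t+3)N$.

Since $\Lambda\le\frac12$, we have $\mu=\Lambda$, the function $f$ is $(1/\Lambda)$-Lipschitz, and
$$\frac{\min\{x,1-x\}}{1-\Lambda}\le f(x)\le\frac{1-x}{1-\Lambda}\qquad\text{for all }x\in[0,1].\tag{1}$$

The proof has three steps. First, the surplus of blue agents prevents any large resource from being well mixed. Second, the universal agents can share resources with only few red agents, which forces all resources to be nearly monochromatic. Third, agents with the same access set cannot be stably separated by color.

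Call a resource *large* if $n_q\ge\sqrt N$. At most $k\sqrt N$ agents use resources that are not large.

**Lemma 3.11.** Let $N$ be sufficiently large. In any IAE of $G_N$ after at most $(1-\gamma)N$ deletions, every large resource is red-crowded or blue-crowded.

*Proof.* Put $\alpha=1/(\Lambda\sqrt N)$. For a large resource $q$, let $v_q=f(b_q/n_q)$. An agent joining $q$ changes its fractions by at most $1/\sqrt N$. A blue agent who joins $q$ therefore obtains utility at least $v_q-\alpha$.

Suppose that a large resource $q_0$ is neither red-crowded nor blue-crowded. Then both colors have fraction at least $\Lambda-1/\sqrt N$ there. By (1), $v_{q_0}\ge1/t-\alpha$.

There are only $k-1$ other resources. Hence one of the $k$ intervals
$$\big[v_{q_0}-(j+1)\alpha,\ v_{q_0}-j\alpha\big),\qquad j=0,\dots,k-1,$$
contains no value $v_q$ of a large resource. Write this interval as $[\theta-\alpha,\theta)$, and note that $\theta\ge1/t-k\alpha$. Let $P$ be the set of large resources with $v_q\ge\theta$. It contains $q_0$.

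A blue agent at a large resource outside $P$ has utility below $\theta-\alpha$, so it has no access to $P$. Thus every remaining blue agent with access to $P$ uses either a resource in $P$ or a resource that is not large.

Let $\sigma=\Pr_\pi[S\cap P\ne\emptyset]$. Before the deletions, at least $N+t\sigma N$ blue agents and at most $\sigma N$ red agents have access to $P$. Therefore
$$\sum_{q\in P}(b_q-tr_q)\ \ge\ \big(N+t\sigma N-(1-\gamma)N-k\sqrt N\big)-t\sigma N\ =\ \gamma N-k\sqrt N.\tag{2}$$

On the other hand, for $q\in P$, inequality (1) gives $r_q/n_q\ge(1-\Lambda)\theta\ge\Lambda-k\alpha$. Using $1+t=1/\Lambda$, we obtain
$$\sum_{q\in P}(b_q-tr_q)=\sum_{q\in P}\Big(n_q-\frac{r_q}\Lambda\Big)\le\frac{k\alpha n}\Lambda\le\frac{k(t+3)}{\Lambda^2}\sqrt N .$$
For sufficiently large $N$, this contradicts (2). ∎

**Lemma 3.12.** Let $N$ be sufficiently large. In any IAE of $G_N$ after at most $(1-\gamma)N$ deletions, every resource satisfies
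$$\min\{r_q,b_q\}\le\frac{4\varepsilon}\gamma\,n_q .$$

*Proof.* We first locate the universal agents, of whom at least $\gamma N$ remain.

At most one red-crowded resource contains a universal agent. Indeed, suppose that $q\ne q'$ both do, with $b_q/n_q\le b_{q'}/n_{q'}$. A universal agent moving from $q$ to $q'$ would obtain a strictly larger blue fraction that is still at most $\Lambda$, and would thus improve.

If such a red-crowded resource $q$ exists, then $b_q<r_q\le\varepsilon N$, by Lemma 3.9 with $T=\{q\}$. So at most $\varepsilon N$ universal agents use red-crowded resources.

Let $U$ be the set of blue-crowded resources that contain a universal agent. By Lemma 3.11 and $\varepsilon\le\gamma/4$, for sufficiently large $N$,
$$\sum_{q\in U}n_q\ge\gamma N-\varepsilon N-k\sqrt N\ge\frac{\gamma N}2.\tag{3}$$

Next, choose $q^*\in U$ with the largest number of red agents. Suppose that a red agent at $q^*$ had access to another resource $q'\in U$. A universal agent at $q'$ has access to $q^*$, so Lemma 2.4 would give $r_{q^*}<r_{q'}$, contrary to the choice of $q^*$.

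Hence the access set $S$ of every red agent at $q^*$ satisfies $S\cap U=\{q^*\}$. By Lemma 3.9, $r_{q^*}\le\varepsilon N/|U|$, and consequently
$$\sum_{q\in U}r_q\le|U|\,r_{q^*}\le\varepsilon N.\tag{4}$$

By (3) and (4), some $q_1\in U$ has red fraction at most $\eta=2\varepsilon/\gamma$. This proves the claim for $q_1$. By (1), a universal agent at $q_1$ has utility at most $\eta/(1-\Lambda)$. This agent cannot improve by moving to any $q\ne q_1$, so (1) also gives
$$\frac{\min\{r_q,\,b_q+1\}}{n_q+1}\le\eta .$$
For nonempty $q$, it follows that $\min\{r_q,b_q\}\le\eta(n_q+1)\le2\eta n_q$. For empty $q$, the claim is trivial. ∎

Call an agent a *majority agent* if its color holds a strict majority at its resource.

**Lemma 3.13.** Let $\Lambda\le\frac12$. In an IAE, a red and a blue agent with the same access set cannot both be majority agents.

*Proof.* Suppose that the red agent uses $q$ with $r_q>b_q$ and the blue agent uses $q'$ with $b_{q'}>r_{q'}$. By (1), the red agent has utility at most $\frac{b_q/n_q}{1-\Lambda}$. Moving to $q'$ would give it the red fraction $y=\frac{r_{q'}+1}{n_{q'}+1}\le\frac12$, and hence utility at least $\frac y{1-\Lambda}$. Since it cannot improve,
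$$\frac{b_q}{n_q}\ge y>\frac{r_{q'}}{n_{q'}} .$$
The same argument for the blue agent gives $r_{q'}/n_{q'}>b_q/n_q$, a contradiction. ∎

We can now prove the lower bound.

**Theorem 3.14.** Let $\Lambda\le\frac12$ and $\gamma\in(0,1)$. For all sufficiently large $N$, we have $\delta_{\mathrm{IA}}(G_N)>(1-\gamma)N$.

*Proof.* Suppose that an IAE exists after at most $(1-\gamma)N$ deletions. At each resource $q$, at most $2\min\{r_q,b_q\}$ agents are not majority agents. By Lemma 3.12, the total number of remaining agents that are not majority agents is at most
$$\frac{8\varepsilon}\gamma\,(t+3)N=\frac{\gamma N}2 .$$

By Lemma 3.13, in each group $S$ of Definition 3.10, one of the two colors has no majority agent. That color originally had at least $\lfloor\pi(S)N\rfloor$ members in the group, because $t\ge1$. Summing over $S$, at least $N-2^k$ agents are either deleted or not majority agents.

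The number of deleted agents is therefore at least $N-2^k-\gamma N/2$. For sufficiently large $N$ this exceeds $(1-\gamma)N$, a contradiction. ∎

Combining the bounds gives our main result.

**Theorem 3.15.** Fix $\Lambda\in(0,\frac12]$. If $k(n)\to\infty$ and $k(n)=o(n)$, then
$$\lim_{n\to\infty}\frac{D_{\mathrm{IA}}(n,k(n))}n=\frac\Lambda{1+\Lambda}.$$
For $\Lambda=\frac12$, the limit equals $\frac13$ even without the assumption $k(n)=o(n)$.

*Proof.* The upper bound follows from Theorem 3.8, or from Lemma 3.6 when $\Lambda=\frac12$.

For the lower bound, fix $\gamma\in(0,1)$ and let $k_0$ be the number of resources in Definition 3.10. For large $n$ we have $k(n)\ge k_0$. With $N=\lfloor(n-2^{k_0})/(t+2)\rfloor$, the instance $G_N$ has at most $n$ agents. Theorem 3.14 gives
$$\liminf_{n\to\infty}\frac{D_{\mathrm{IA}}(n,k(n))}n\ge\frac{1-\gamma}{t+2}=(1-\gamma)\frac\Lambda{1+\Lambda}.$$
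Letting $\gamma\to0$ completes the proof. ∎

# 4 Conclusions & Outlook

We measured the failure of equilibrium existence by the number of agents that must be deleted to repair it. For a fixed number $k\ge2$ of resources, impact-blind agents with a rational peak can always be stabilized by $O(\sqrt n)$ deletions, and this order is optimal. In every other case, a constant fraction can be necessary. For impact-aware agents with $\Lambda\le\frac12$, the worst-case fraction tends to $\Lambda/(1+\Lambda)$ when $k\to\infty$ and $k=o(n)$.

Three questions remain open.

1. For $\Lambda>\frac12$, the impact-aware distance is linear, but we do not know its constant. Both Theorem 3.8 and Lemma 3.13 use $\Lambda\le\frac12$.
2. For $\Lambda<\frac12$ and unrestricted $k$, our results place the worst-case impact-aware fraction between $\Lambda/(1+\Lambda)$ and $\frac13$. We do not know whether many small resources can raise it above the lower value.
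3. The constant in Theorem 3.2 depends on $k$ and on the denominator of $\Lambda$. Its optimal dependence on these parameters would describe the transition from $\sqrt n$ to $n$ as rational peaks approach an irrational one.
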